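# The Number of Examples Needed to Teach Clauses and Decision Lists

Claude

*Autonomous unpublished manuscript*

We study how many examples are needed in the collusion-free teaching model of Goldman and Mathias. They teach a Horn sentence with $m$ clauses using $2m$ examples, whatever the number $n$ of variables. We show that $2m$ is exactly optimal when $n\ge m(4m+1)$, and then ask which classes admit polynomial bounds that do not depend on $n$. With a computationally unbounded teacher and learner, every CNF formula with $m$ clauses can be taught with $O(m\min\{m,n\})$ examples. For $16\le m\le 2^{n/4}$ this is optimal up to a constant factor, already for 2-quasi Horn sentences. With unbounded computation, decision lists with $r$ nodes and terms of any width can be taught with $O(r^5)$ examples. For fixed width $k\ge3$ and $n\ge r$ the optimum is $\Theta(r\log r)$. In contrast, monotone formulas of depth three, on sufficiently many variables, need a number of examples exponential in the number of gates.

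## 1. INTRODUCTION

Goldman and Mathias [9] introduced a model in which a teacher and a learner may agree on any strategy, provided that the learner still succeeds after an adversary adds correctly labeled examples. They worked out two classes in detail. A 1-decision list with $r$ nodes is taught with $2r$ examples, and a Horn sentence with $m$ clauses is taught with $2m$ examples. Neither bound involves the number $n$ of variables. We call such a bound *dimension-free*.

This feature is lost in the extensions that they consider. For $k$-decision lists they obtain $O(n^k)$ examples. For 2-quasi Horn sentences, whose clauses may contain two unnegated literals, they explain why their construction breaks down. What remains is their general bound $\log|\mathscr C|$ for a class $\mathscr C$, which here is $O(mn)$. We ask whether the dependence on $n$ comes from the classes or from the methods.

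The table gives our answers. Our upper bounds place no limit on computation. Our lower bounds hold for every teacher/learner pair, even if the learner is told the bound on the size of the target.

| Class | Bound from [9] | Upper bound | Lower bound | Range of lower bound |
|---|---|---|---|---|
| Horn, $m$ clauses | $2m$ | $2m$ [9] | $2m$ | $n\ge m(4m+1)$ |
| 2-quasi Horn or CNF, $m$ clauses | $O(mn)$ | $O(m\min\{m,n\})$ | $\Omega(m\min\{m,n\})$ | $16\le m\le2^{n/4}$ |
| $k$-decision lists, $r$ nodes, fixed $k\ge3$ | $O(n^k)$, $O(r\log n)$ | $O(r\log r)$ | $\Omega(r\log r)$ | $n\ge r$ |
| Decision lists of any width, $r$ nodes | $O(rn)$ | $O(r^5)$ | $\Omega(r^2)$ | $n\ge r$ |
| Monotone depth three, $3d+1$ gates | | | $2^{d-2}$ | $n\ge2^d$ |

The main results are in the second and fourth rows. When $n\ge m$, allowing a second unnegated literal per clause raises the cost from linear to quadratic. Allowing any further number of them costs only a constant factor.

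Both upper bounds have the same outline. A few extremal examples, each carrying $n$ bits, determine the terms of the target up to small errors. We then count the targets that are still possible and finish by halving. For CNF formulas, writing out the errors directly would take $O(m^2\log m)$ bits. The tight bound comes from showing that the errors of different terms largely determine one another.

## 2. PREVIOUS WORK

In the model of Goldman and Kearns [8], the examples must exclude every other function in the class. The constant false function then needs all $2^n$ examples, even among one-term DNF formulas. Balbach [3] showed that $O(n)$ examples suffice on average for 2-term DNF formulas. Lee, Servedio, and Wan [13] extended this to an average of $O(mn)$ for $m$ terms. Dimension-free bounds for monomials and for monotone DNF formulas follow from the self-directed learners of Goldman and Sloan [10]. We know of no earlier dimension-free bound for general DNF formulas or for decision lists of arbitrary width.

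Kirkpatrick, Simon, and Zilles [12] characterized the optimal number of examples in the Goldman–Mathias model as the *no-clash teaching dimension*. It is at most the *recursive teaching dimension* of Zilles, Lange, Holte, and Zinkevich [16]. Hu, Wu, Li, and Wang [11] proved that the latter is at most quadratic in the VC-dimension, and Benevides *et al.* [4] have announced a matching lower bound. These general results give nothing dimension-free here, since single terms already have VC-dimension at least $n$.

We use several known ideas. Lemma 1 adapts the simulation in [9, Theorem 2], and Lemma 2 adds the halving algorithm [14]. Lemma 3 combines the counting and additivity arguments of [12]. Locating terms through minimal examples is familiar from Angluin, Frazier, and Pitt [2] and Bshouty [6]. Isolating one term by setting a few variables is central to the algorithm of Blum and Rudich [5]. Our use of Hall's theorem on terms and their variables follows the study of minimal unsatisfiable formulas by Aharoni and Linial [1].

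## 3. THE MODEL

Let $\mathscr C$ be a class of representations of Boolean functions on $\{0,1\}^n$. A *sample* is a set of labeled instances. A teacher $T$ maps each $f\in\mathscr C$ to a sample $T(f)$ consistent with $f$. Together with a learner $L$ it forms a *valid T/L pair* if $L$ outputs a member of $\mathscr C$ equivalent to $f$ on every sample that contains $T(f)$ and is consistent with $f$.

The *size* of a function is the least number of clauses, terms, or nodes needed to represent it in the class. Since computation is unrestricted, a learner that has identified a function can find a representation of it. Upper bounds therefore pass to subclasses. Exchanging the two labels turns results on DNF formulas into results on CNF formulas.

We identify an instance $x$ with the set of variables that it sets to 1, and write $x-v$ for $x\setminus\{v\}$ and $\bar x$ for the complement. Terms and partial assignments are consistent sets of literals. For a set $t$ of literals, $t^+$ and $t^-$ are the sets of its unnegated and negated variables, and $\operatorname{var}(t)=t^+\cup t^-$.

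The *reflection* of $f$ is the function $x\mapsto f(\bar x)$. Reflection exchanges $t^+$ and $t^-$ in every term. Logarithms are to base 2.

## 4. GENERAL RESULTS

A *search query* is a finite ordered list of samples. Its answer is the first entry consistent with the target, or "none" if there is no such entry. A *procedure* is a deterministic algorithm that accesses the target only through search queries. Its *transcript* is the sequence of answers, and its *cost* is the total number of examples in them.

**LEMMA 1.** *If a procedure identifies every $f\in\mathscr C$, then there is a valid T/L pair for which $|T(f)|$ is at most the cost of the procedure on $f$.*

*Proof.* Let $T(f)$ be the union of the answers. The learner runs the procedure and answers each query with the first entry contained in its sample $S$, or with "none." Every entry contained in $S$ is consistent with $f$. The first consistent entry, if there is one, is contained in $T(f)\subseteq S$. By induction the learner reproduces the true transcript. ∎

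The cost also bounds the recursive teaching dimension. That parameter is the maximum, over subclasses, of the least number of examples that single out some member [7]. In a given subclass, take the function $f$ whose transcript is lexicographically first, with "none" ranked last. At the first query where another function receives a different answer, it is inconsistent with the answer for $f$. Thus all bounds proved below hold for both the no-clash and the recursive teaching dimension.

**LEMMA 2.** *Let $B$ be a computable function with $B(2m)\ge2B(m)\ge2$. Suppose that a procedure, given $m$, has cost at most $B(m)$ on targets of size at most $m$, and that at most $2^{B(m)}$ such targets share any one transcript. Then a single valid T/L pair teaches every target of size at most $m$ with $O(B(2m))$ examples, for all $m\ge1$.*

*Proof.* Try the guesses $M=1,2,4,\ldots$ in turn. Run the procedure for $M$, omitting from each query the entries that would take its cost above $B(M)$. This does not affect targets of size at most $M$. Abandon the guess as soon as no such target fits the answers.

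If the procedure finishes, consider the functions of size at most $M$ with the observed transcript. Repeatedly search for one example on which the target differs from their majority vote, and discard the functions that it contradicts. Each example removes at least half of them. The answer "none" identifies the target as the majority vote. If no function is left, go to the next guess.

A guess costs at most $2B(M)+1$, and any guess $M\ge m$ succeeds. Sum the costs and apply Lemma 1. ∎

All of our lower bounds use the next lemma.

**LEMMA 3.** *Let $X_1,\ldots,X_q$ be disjoint sets of instances, let $A$ be finite, and let $f_a\in\mathscr C$ for $a\in A^q$. Suppose that whenever $a$ and $a'$ differ in coordinate $i$ alone, $f_a$ and $f_{a'}$ are different functions that agree outside $X_i$. Then for every valid T/L pair the average of $|T(f_a)|$ is at least*

$$\text{(a)}\quad q\Bigl(1-\frac1{|A|}\Bigr)\qquad\text{and at least}\qquad\text{(b)}\quad\sum_{i=1}^q\Bigl(2-\frac{2|X_i|+2}{|A|}\Bigr).$$

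*Proof.* Let $T_i(a)$ consist of the examples of $T(f_a)$ whose instances lie in $X_i$. Fix all coordinates except the $i$th. If $T_i(a)=T_i(a')$, then $T(f_a)\cup T(f_{a'})$ is consistent with both functions, and validity forces $a=a'$.

Hence at most one of the $|A|$ samples $T_i(a)$ is empty, and at most $2|X_i|+1$ of them have fewer than two examples. Average over $a$ and sum over $i$. ∎

## 5. CONJUNCTIONS OF CLAUSES

### 5.1. *Horn Sentences*

We first show that the bound in [9, Theorem 8] cannot be lowered by even one example.

**THEOREM 4.** *Let $n\ge m\ge1$. Every valid T/L pair for Horn sentences with at most $m$ clauses uses at least $2m-4m/\lfloor n/m\rfloor$ examples on some target. If $n\ge m(4m+1)$, it uses at least $2m$.*

*Proof.* Take disjoint blocks $B_1,\ldots,B_m$ of $b=\lfloor n/m\rfloor$ variables. Let $X_i$ be the set of the $2^b-1$ instances $x$ with $\emptyset\ne\bar x\subseteq B_i$.

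To form the $i$th clause, choose $u\in R\subseteq B_i$. Its consequent is $u$, and its antecedent consists of all variables outside $R$. The clause is false exactly when $u\in\bar x\subseteq R$. So the $b2^{b-1}$ choices give different sets of falsifying instances, all within $X_i$.

By Lemma 3(b), the average number of examples is at least $m(2-4/b)$. This exceeds $2m-1$ when $b>4m$. ∎

### 5.2. *Quasi Horn Sentences and CNF Formulas*

**THEOREM 5.** *There is a valid, computationally unbounded T/L pair that teaches every CNF formula with $m\ge1$ clauses using $O(m\min\{m,n\})$ examples. If $16\le m\le2^{n/4}$, then every valid T/L pair for 2-quasi Horn sentences with at most $m$ clauses uses $\Omega(m\min\{m,n\})$ examples on some target.*

For the upper bound we work with DNF formulas. An *$m$-family* is a union of at most $m$ intervals of the form $\{\rho:a\setminus K\subseteq\rho\subseteq a\}$, where $K\subseteq a$ are sets of variables and $|K|\le m$. The sets $a$ are its *anchors*. It has at most $m2^m$ members.

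A family $\mathcal R$ *covers* $f$ if, for every $x$ with $f(x)=1$, some $\rho\in\mathcal R$ satisfies

$$\{v\in x:f(x-v)=0\}\subseteq\rho\subseteq x.$$

**LEMMA 6.** *If $f$ has a DNF formula with at most $m$ terms, then a procedure of cost at most $m\min\{2m,n+1\}$ finds an $m$-family that covers $f$.*

*Proof.* A *probe* is a pair $(x,V)$ with $V\subseteq x$, $f(x)=1$, and $f(x-v)=0$ for all $v\in V$. It is witnessed by $|V|+1$ examples. Call it *explained* if $V\subseteq\rho\subseteq x$ for some $\rho$ in the current family $\mathcal R$, which is initially empty. Repeat the following steps.

1. Search for an unexplained probe, minimizing first $|x|$ and then $|V|$. If there is none, stop, since $\mathcal R$ covers $f$.
2. Find $K=\{u\in x\setminus V:f(x-v-u)=1\text{ for some }v\in V\}$. This is one search query of cost $|K|$: list the possible sets in order of decreasing size, with every choice of one witnessing example per element.
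3. Add the interval between $x\setminus K$ and $x$ to $\mathcal R$.

Let $t$ be a term of the formula that $x$ satisfies. Then $V\subseteq t^+\subseteq x$, so $t^+$ was not in $\mathcal R$ before this round. If some $u\in x\setminus t^+$ were outside $K$, then $(x-u,V)$ would be a smaller unexplained probe. Hence step 3 adds $t^+$, and there are at most $m$ rounds.

Let $u\in K$, and let $s$ be a term satisfied by a witness $x-v-u$. Since $x-v$ is negative, $s^-\cap(x\setminus V)=\{u\}$. Thus $s$ determines $u$, and $|K|\le m$.

Finally, consider an earlier interval with anchor $a$ whose least member is contained in $x$. The set $a\cap x$ belongs to that interval, so $V\not\subseteq a$. Keeping one element of $V\setminus a$ for each such interval leaves the probe unexplained. By minimality, $|V|\le m-1$. As $V$ and $K$ are disjoint, a round costs at most $\min\{2m,n+1\}$. ∎

The procedure may stop before every $t^+$ is in the family, because one term can hide literals of another. Nevertheless, few targets remain.

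**LEMMA 7.** *Fix $m$-families $\mathcal R^+$ and $\mathcal R^-$. At most $2^{O(m^2)}$ functions with a DNF formula of at most $m$ terms are covered by $\mathcal R^+$ and have their reflection covered by $\mathcal R^-$. The implied constant is absolute.*

We prove this lemma in Section 5.3, after deducing the theorem.

*Proof of Theorem 5.* Apply Lemma 6 to the target and to its reflection. By Lemma 7, at most $2^{O(m^2)}$ targets share a transcript. There are also only $2^{O(mn)}$ targets in all. Lemma 2 gives the upper bound.

For the lower bound, let $G(z_1,\ldots,z_d)$ consist of the following clauses, which use $d$ auxiliary variables $y_j$:

$$z_j\vee y_j\quad(1\le j\le d),\qquad \bar y_{j-1}\vee y_j\ \text{ and }\ \bar y_{j-1}\vee z_j\quad(2\le j\le d).$$

This is a standard sequential encoding [15]. An assignment to the $z_j$ extends to a solution exactly when at most one of them is 0.

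Put $q=\lfloor m/2\rfloor$, $h=\lceil\log q\rceil$, and $d=\lfloor\min\{m/12,n/4\}\rfloor$. The *fixed clauses* are $G(z_1,\ldots,z_d)$ and $\bar w_l\vee\bar w'_l$ for $1\le l\le h$. Choose distinct sets $C_1,\ldots,C_q$, each consisting of one variable from every pair $\{w_l,w'_l\}$. A solution of the fixed clauses contains at most one $C_i$. For arbitrary sets $S_1,\ldots,S_q\subseteq\{1,\ldots,d\}$, add the clauses

$$\bigvee_{w\in C_i}\bar w\ \vee\ \bigvee_{j\in S_i}\bar z_j\qquad(1\le i\le q).$$

The result is a 2-quasi Horn sentence. Since $h\le\log m\le\min\{m,n\}/4$, it has at most $q+3d+h\le m$ clauses and $2d+2h\le n$ variables.

Let $X_{ij}$ be the set of solutions of the fixed clauses that contain $C_i$ and have $z_j=0$. These sets are nonempty and disjoint. Changing whether $j\in S_i$ changes the function exactly on $X_{ij}$. Lemma 3(a) gives the bound $qd/2$. ∎

### 5.3. *Counting the Remaining Targets*

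Let $f$ be as in Lemma 7. Fix a set $F$ of at most $m$ prime implicants whose disjunction is $f$ and none of which is redundant. For a term $c$ and $M\subseteq F$, put

$$A_c(M)=\bigcup_{s\in M}\operatorname{var}(s\setminus c).$$

A *$\lambda$-core* of $c$ is a set $N\subseteq F$ that maximizes $\lambda|N|-|A_c(N)|$. Comparing $N$ with $\emptyset$, with $I$, and with $N\cup M$ gives

$$|A_c(N)|\le\lambda m,\tag{1}$$

$$|A_c(N)\setminus A_c(I)|\le\lambda|N\setminus I|\quad\text{for }I\subseteq N,\tag{2}$$

$$|A_c(M)\setminus A_c(N)|\ge\lambda|M|\quad\text{for }M\subseteq F\setminus N.\tag{3}$$

For each $t\in F$ fix a 4-core $N_t$ of $t$, and let $Y_t=A_t(N_t)$. Then $|Y_t|\le4m$ by (1), and $t\in N_t$ by (3).

**LEMMA 8.** *For every $t\in F$ and every linear order on $N_t$, there is a term $\tilde t$ with the following properties.*

(a) *The set $\tilde t^+$ is an intersection of two members of $\mathcal R^+$, and $\tilde t^-$ is an intersection of two members of $\mathcal R^-$.*

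(b) *The error set $E_t=\operatorname{var}(t\,\triangle\,\tilde t)$ is contained in $Y_t$. Hence $A_{\tilde t}(N_t)\subseteq Y_t$.*

(c) *For every initial segment $I$ of $N_t$, we have $|Y_t\setminus A_{\tilde t}(I)|\le5|N_t\setminus I|$.*

*Proof.* Take an instance $p$ that satisfies $t$ and no other term of $F$. For each $s\in N_t\setminus\{t\}$ choose a variable, its *guard*, on which $p$ falsifies $s$. Every guard lies in $Y_t$.

Define an assignment $\alpha$ to $\operatorname{var}(t)\cup Y_t$ as follows. On $\operatorname{var}(t)$ and on the guards it agrees with $p$. Each other variable is set so as to falsify the first term of $N_t$ that mentions it.

By (3) and Hall's theorem, we can give each $s\in F\setminus N_t$ four variables of $\operatorname{var}(s\setminus t)\setminus Y_t$, with no variable given twice. Split each set of four into a first pair and a second pair. For $i=1,2$, extend $\alpha$ to a partial assignment $\alpha_i$ by falsifying the two literals of each such $s$ on its $i$th pair. This is possible because, if one of these variables occurs in $t$, then $\alpha$ already falsifies the literal of $s$ on it.

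Take any completion of $\alpha_i$ and flip one variable of $\operatorname{var}(t)\setminus Y_t$. The result is negative. Indeed, $t$ becomes false, the other terms of $N_t$ remain false at their guards, and every term outside $N_t$ had two false literals.

Complete $\alpha_i$ with zeros. Since $\mathcal R^+$ covers $f$, it has a member $\rho_i$ with $t^+\setminus Y_t\subseteq\rho_i\subseteq\alpha_i^+$. Put $\tilde t^+=\rho_1\cap\rho_2$. The two extensions of $\alpha$ use disjoint sets of new variables, so

$$t^+\setminus Y_t\subseteq\tilde t^+\subseteq\alpha^+.$$

Completing with ones and using $\mathcal R^-$ gives $t^-\setminus Y_t\subseteq\tilde t^-\subseteq\alpha^-$ in the same way. This proves (a) and (b), and shows that $\tilde t\subseteq\alpha$.

For (c), discard from $Y_t$ the variables outside $A_t(I)$ and the guards of terms outside $I$. By (2), at most $5|N_t\setminus I|$ variables are discarded. On each remaining variable $v$, the assignment $\alpha$ falsifies a literal of some term in $I$:

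- If $v\in\operatorname{var}(t)$, then some term of $I$ has the opposite literal, since $v\in A_t(I)$.
- If $v$ is a guard, then it guards a term of $I$.
- Otherwise, the first term that mentions $v$ belongs to $I$.

A literal falsified by $\alpha$ is not in $\tilde t$. Hence $v\in A_{\tilde t}(I)$. ∎

Suppose that $\tilde t$ has been chosen for every $t\in F$. For $s,t\in F$ consider the sets $\operatorname{var}(\tilde s\setminus\tilde t)$, the sets $a\setminus\tilde s^+$ for anchors $a$ of $\mathcal R^+$, and the sets $a\setminus\tilde s^-$ for anchors $a$ of $\mathcal R^-$. Let $W$ be the union of those that have at most $8m$ elements. Then $|W|\le24m^3$, and $W$ is determined by the two families and the terms $\tilde t$.

**LEMMA 9.** *Every error set $E_t$ is contained in $W$.*

*Proof.* Let $v\in E_t$. By Lemma 8(b) and (c), with $I=N_t$, some $s\in N_t$ has a literal $\ell\notin\tilde t$ on $v$. If $\ell\in\tilde s$, then $v\in\operatorname{var}(\tilde s\setminus\tilde t)\subseteq E_s\cup Y_t$, and this set has at most $8m$ elements.

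Otherwise $\ell\in s\setminus\tilde s$, and by reflection we may assume that $\ell$ is unnegated. Since $s$ is prime, some $x$ satisfies $s$ and has $f(x-v)=0$. Take a minimal such $x$. For each $u\in x\setminus s^+$, the instance $x-v-u$ satisfies a term of $F$, and $u$ is the only negated variable of that term in $x-v$. Therefore $|x\setminus s^+|\le m$.

Because $\mathcal R^+$ covers $f$, one of its intervals, given by $a$ and $K$, has $v\in a\subseteq x\cup K$. Thus

$$v\in a\setminus\tilde s^+\subseteq K\cup(x\setminus s^+)\cup E_s,$$

and the last set has at most $6m$ elements. ∎

We now prove Lemma 7. The idea is that the errors of a term are mostly located by shorter terms, unless many terms lie close to it. In that case those terms can share one description.

*Proof of Lemma 7.* We encode $F$ in $O(m^2)$ bits for a decoder that knows the two families. List $F$ in order of nondecreasing length.

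Let the distance between terms $s$ and $t$ be $|s\,\triangle\,t|$. Call $t\in F$ *crowded* if more than $\sqrt m$ terms of $F$, counting $t$, lie within distance $8m$ of it. Choose a maximal set of crowded terms at pairwise distances greater than $16m$, and call them *centers*. Their balls of radius $8m$ are disjoint, so there are at most $\sqrt m$ centers. Assign to each crowded term a center within distance $16m$.

Put $J=\lceil(\log m)/4\rceil$. For each center $c$ and $0\le j\le J$, fix a $2^j$-core $N_c^j$ of $c$. We apply Lemma 8 with the following orders. If $t$ is not crowded, order $N_t$ as in the list. If $t$ is crowded and has center $c$, order the terms $s\in N_t$ by the least $j$ with $s\in N_c^j$, placing last those with no such $j$.

The code begins with the number of terms and all the $\tilde t$. It also records which terms are crowded and which center each is assigned. By Lemma 8(a), this takes $O(m^2)$ bits. The decoder now knows $W$. By Lemma 9, any variable of an error set can be *named* with $O(\log 2m)$ bits. Once $E_t$ is known, $8m$ more bits determine $t$. It remains to encode the error sets.

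*Centers.* For each center $c$, name the elements of $E_c$ and of the sets

$$U_c^j=W\cap A_c(N_c^0\cup\cdots\cup N_c^j)\qquad(0\le j\le J).$$

By (1), $|U_c^j|\le2^{j+1}m$. All centers together take $O(m^{7/4}\log2m)$ bits, and the decoder then knows them exactly.

*Other crowded terms.* Let $t$ have center $c$, and consider the initial segments $I_j=N_t\cap(N_c^0\cup\cdots\cup N_c^j)$. The set $A_c(N_t)$ is contained in $Y_t\cup\operatorname{var}(t\setminus c)$, so it has at most $20m$ elements. Applying (3) to the core $N_c^j$ and $M=N_t\setminus N_c^j$ gives $|N_t\setminus I_j|\le20m/2^j$.

The decoder knows the increasing sets

$$P_j=U_c^j\cup\operatorname{var}(c\setminus\tilde t),\qquad|P_j|\le2^{j+1}m+20m\le22\cdot2^jm.$$

A literal of $s\setminus\tilde t$ lies in $s\setminus c$ or in $c\setminus\tilde t$. Hence $W\cap A_{\tilde t}(I_j)\subseteq P_j$, and Lemmas 8 and 9 give

$$|E_t\setminus P_j|\le100m/2^j.$$

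Record $E_t\cap P_0$ with $22m$ bits. For $1\le j\le J$, the set $E_t\cap(P_j\setminus P_{j-1})$ has at most $200m/2^j$ elements, chosen from at most $200\cdot2^jm$. By the bound $\sum_{i\le k}\binom Ni\le(eN/k)^k$, it has at most $(e4^j)^{200m/2^j}$ possible values. The product of these numbers over $j$ is $2^{O(m)}$. Finally, name the at most $100m^{3/4}$ elements of $E_t\setminus P_J$. In all, $t$ takes $O(m)$ bits.

*Terms that are not crowded.* These are decoded in list order. Let $I$ consist of the terms of $N_t$ that precede $t$. They are already known, so $m$ bits specify $I$. Each $s\in N_t\setminus I$ is at least as long as $t$, so $|t\setminus s|\le|s\setminus t|\le4m$. Since $t$ is not crowded, $|N_t\setminus I|\le\sqrt m$.

By Lemma 8, the known set $A_{\tilde t}(I)$ has at most $4m$ elements and contains all but at most $5\sqrt m$ elements of $E_t$. Record $E_t\cap A_{\tilde t}(I)$ with $4m$ bits and name the rest. Again $t$ takes $O(m)$ bits.

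The whole code has length $O(m^2)$ and determines $f$. ∎

## 6. DECISION LISTS

A decision list is a sequence of nodes, each consisting of a term and a label, in which the last term is empty. An instance *exits* at the first node whose term it satisfies and receives that node's label. In a $k$-decision list each term has at most $k$ literals. We use the same letter for a node and its term.

### 6.1. *Bounded Width*

The bound of $2r$ for 1-decision lists in [9, Theorem 6] has the right order. To see this, fix $r-1$ distinct variables as the tests and vary the $r$ labels. Lemma 3(a) then requires $r/2$ examples. For width three, a linear bound is no longer possible.

**THEOREM 10.** *Fix $k\ge3$ and let $n\ge r\ge2$. With unbounded computation, the optimal number of examples for teaching $k$-decision lists with at most $r$ nodes is $\Theta(r\log r)$.*

*Proof.* The target has at most $kr$ relevant variables. Find them one at a time by searching for two neighboring instances with different labels. This costs at most $2kr$. Setting the other variables to 0 gives a list with at most $r$ nodes on the relevant variables. There are $2^{O(r\log r)}$ such lists, so Lemma 2 gives the upper bound.

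For the lower bound we may assume that $r$ is large. Let $q=2^d$ be the largest power of two with $10q\le r-1$. The fixed clauses include $G(z_1,\ldots,z_d)$ and $G(w_1,\ldots,w_q)$ from the proof of Theorem 5, with separate auxiliary variables.

For each $S\subseteq\{1,\ldots,d\}$, further fixed clauses force a new variable $g_S$ to equal $\bigwedge_{j\in S}z_j$. We use a unit clause for $S=\emptyset$. Otherwise we use the three clauses expressing $g_S\leftrightarrow(g_{S-j}\wedge z_j)$, where $j=\max S$.

Now add the clauses $w_i\vee g_{S_i}$ for arbitrary $S_1,\ldots,S_q$. This 3-CNF formula has at most $10q$ clauses and $5q$ variables, so it is a 3-decision list with at most $r$ nodes. Changing whether $j\in S_i$ changes its value exactly on the solutions of the fixed clauses with $w_i=z_j=0$. These sets are nonempty and disjoint, so Lemma 3(a) gives the bound $qd/2$. ∎

### 6.2. *Arbitrary Width*

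Lemma 6 does not extend directly to decision lists. If $x$ and $x-v$ have different labels, then removing $v$ may have falsified one term or satisfied an earlier one, and the learner cannot tell which. We handle this by searching in both directions and holding fixed the variables already examined.

**THEOREM 11.** *There is a valid, computationally unbounded T/L pair that teaches every decision list with $r$ nodes using $O(r^5)$ examples, regardless of $n$ and of the widths of the terms. If $n\ge r$, then $\Omega(r^2)$ examples are necessary.*

*Proof.* A CNF formula with $r-1$ clauses is a decision list with $r$ nodes, so the lower bound follows from Theorem 5. For the upper bound we give a procedure to which Lemma 2 applies. For the analysis, fix a list for $f$ that has the fewest nodes and, subject to that, the most literals. It has at most $r$ nodes.

*Step 1: collecting sets of variables.* An *edge* is a pair $(x,v)$ with $v\in x$ and $f(x)\ne f(x-v)$. Let $x$ exit at $p$ and let $x-v$ exit at $p'$. If $p$ precedes $p'$, then $v\in p^+$ and we call the edge *positive*. Otherwise $v\in p'^-$ and we call it *negative*. The pair $(x^*,v)$, where $x^*=\overline{x-v}$, is an edge of the reflection and has the opposite sign.

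The procedure maintains a set $Z$ of variables and families $\mathcal H^+$ and $\mathcal H^-$, all initially empty. An edge $(x,v)$ is *settled* if one of the following holds:

- $v\in Z$;
- some $a\in\mathcal H^+$ has $v\in a$ and $|a\setminus x|\le r$;
- some $a\in\mathcal H^-$ has $v\in a$ and $|a\setminus x^*|\le r$.

Each round searches for an unsettled edge $(x,v)$, and the step ends when there is none. The round then searches for a smallest $y$ such that $x\cap Z\subseteq y\subseteq x$ and $(y,v)$ is an edge, and adds $a=y\setminus(Z\cup\{v\})$ to $\mathcal H^+$. It does the same for $(x^*,v)$ in the reflection, adding a set to $\mathcal H^-$. Finally, it adds $v$ to $Z$. A round costs six examples.

Let $y$ and $y-v$ exit at $p$ and $p'$. From the end of this round onward,

$$(p^+\cup p'^+)\setminus Z\subseteq a\qquad\text{and}\qquad|a\setminus(p^+\cup p'^+)|\le r.\tag{4}$$

The first statement is immediate. For the second, let $u\in a\setminus(p^+\cup p'^+)$. The pair $(y-u,v)$ is not an edge, although its two instances still satisfy $p$ and $p'$. So removing $u$ makes one of them satisfy a new node $s$. Then $s^-\cap(y-v)=\{u\}$, and $s$ determines $u$. The members of $\mathcal H^-$ satisfy the reflected form of (4).

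To count the rounds, suppose that $(x,v)$ is positive and $x$ exits at $t$. Then $v\in t^+\subseteq x$.

- If $(y,v)$ is positive, charge the round to $(p,p')$. Suppose that an earlier round of this kind had the same charge. By (4), its set $a$ would have $v\in a$ and $|a\setminus x|\le r$. Then $(x,v)$ would be settled.
- If $(y,v)$ is negative, charge the round to $(t,p')$. An earlier round of this kind with the same charge would have placed a variable of $t^+\cap p'^-$ in $Z$. That variable would belong to $y-v$, which could then not satisfy $p'$.

So at most $2r^2$ rounds start from a positive edge. By reflection, there are at most $4r^2$ rounds in all.

*Step 2: expressing the terms through these sets.* This step makes no queries. Let $t$ be a node other than the last. For a later node $q$ with the opposite label, let $C_{tq}$ consist of the instances that satisfy $t$ and $q$ and no other node before $q$. Let $Q_t$ be the set of $q$ for which $C_{tq}$ is nonempty.

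The union of the sets $C_{tq}$ is exactly the set on which deleting $t$ changes the function. Hence $Q_t\ne\emptyset$. If a variable outside $t^+$ were 1 throughout this union, we could add it to $t$ without changing $f$. Therefore

$$t^+=\bigcap_{q\in Q_t}(t^+\cup q^+).\tag{5}$$

For $q\in Q_t$, choose a minimal $x_{tq}\in C_{tq}$. Let $D_{tq}$ be the set of variables $u$ such that $s^-\cap x_{tq}=\{u\}$ for some node $s$. Then $|D_{tq}|\le r$, and removing a variable outside $D_{tq}$ from $x_{tq}$ satisfies no new node. It follows that

$$x_{tq}\subseteq t^+\cup q^+\cup D_{tq},\tag{6}$$

and that $(x_{tq},v)$ is an edge for every $v\in t^+\setminus(q^+\cup D_{tq})$.

Define the set $X$ of *exceptional variables* to be the union of the following sets and their counterparts for the reflection:

- $Z$ and all the sets $D_{tq}$;
- the sets $a\setminus(p^+\cup p'^+)$ in (4);
- every set of the form $p^+\setminus(t^+\cup q^+\cup Z)$ or $(p^-\cap t^+)\setminus Z$ that has at most $2r$ elements, where $p,t,q$ are nodes.

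Then $|X|=O(r^4)$. Let $H_{tq}$ be the union of the sets $a\in\mathcal H^+$ with $|a\setminus x_{tq}|\le r$. We claim that

$$(t^+\cup q^+)\setminus X=(H_{tq}\cup q^+)\setminus X.\tag{7}$$

First, let $v\notin X$ belong to one of the sets $a$ that make up $H_{tq}$. By (4), there is a node $p$ with $v\in p^+\setminus Z\subseteq a$. By (6), the set $p^+\setminus(t^+\cup q^+\cup Z)$ lies in $(a\setminus x_{tq})\cup D_{tq}$. It therefore has at most $2r$ elements and is contained in $X$. Hence $v\in t^+\cup q^+$.

Conversely, let $v\in t^+\setminus(q^+\cup X)$. The edge $(x_{tq},v)$ is settled, and $v\notin Z$. Suppose that it is settled by some $a\in\mathcal H^-$. Then $v\in p^-\setminus Z\subseteq a$ for some node $p$. The set $(p^-\cap t^+)\setminus Z$ lies in $a\cap x_{tq}$, which has at most $r+1$ elements. This would put $v$ in $X$. So the edge is settled by a member of $\mathcal H^+$, and $v\in H_{tq}$. This proves (7).

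Combining (5) and (7) gives

$$t^+\setminus X=\Bigl(\bigcap_{q\in Q_t}(H_{tq}\cup q^+)\Bigr)\setminus X.\tag{8}$$

The reflected identity holds for $t^-$. Each $H_{tq}$ is specified by at most $4r^2$ bits. Working from the last node to the first, we conclude that, given $X$ and the two families, $O(r^4)$ bits determine all the terms outside $X$.

*Step 3: locating the exceptional variables.* Partition the variables into blocks according to which members of $\mathcal H^+$ and $\mathcal H^-$ contain them. The *type* of a variable records how it occurs in each term, so there are at most $3^r$ types.

By (4), the type of a variable outside $X$ determines its block. Hence there are at most $3^r+|X|$ blocks. By (8) and induction from the last node, two variables outside $X$ in the same block have the same type.

The procedure now searches for two differently labeled instances that differ by exchanging the values of two variables in one block. It makes each of the two variables a block by itself, and repeats until the search fails. The two variables have different types, so at least one is in $X$. There are thus at most $|X|$ rounds, each of cost two. At the end there are at most $3^r+3|X|=2^{O(r)}$ blocks, and $f$ is invariant under all permutations of variables within blocks.

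These permutations also fix every member of $\mathcal H^+$ and $\mathcal H^-$. Applying one of them to the list and to $X$ therefore preserves both $f$ and (8). So we may assume that $X$ meets each block in an initial segment of the variable order.

Now $X$ is specified by giving a block for each of its elements, at $O(r)$ bits each. The types of these elements take another $O(r)$ bits each, and the labels take $r$ bits. Together with Step 2, this shows that at most $2^{O(r^5)}$ targets share a transcript. The procedure costs $O(r^4)$, and Lemma 2 completes the proof. ∎

## 7. FORMULAS OF DEPTH THREE

One might hope that every simple combination of a few terms has a polynomial dimension-free bound. One more layer of gates rules this out.

**THEOREM 12.** *Let $d\ge2$ and $n\ge2^d$. Every valid T/L pair for the formulas $\bigwedge_{i=1}^d(t_{i0}\vee t_{i1})$, where the $t_{ib}$ are monotone terms, uses at least $2^{d-2}$ examples on some target.*

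*Proof.* Color $2^d$ of the variables by strings in $\{0,1\}^d$, and ignore the rest. Let $t_{ib}$ be the conjunction of the variables whose color has $i$th bit $b$. The formula is true exactly when all colored variables set to 0 have the same color.

Arrange these variables in pairs $\{u_c,v_c\}$ for $c\in\{0,1\}^{d-1}$. Give $u_c$ the color $c0$, and give $v_c$ either $c0$ or $c1$. The choice for $c$ changes the function exactly where $u_c$ and $v_c$ are the only colored variables set to 0. Apply Lemma 3(a) to these $2^{d-1}$ choices. ∎

## 8. CONCLUDING REMARKS

Our upper bounds count examples only. In particular, we have not answered the question in [9] of whether 2-quasi Horn sentences can be taught to a polynomial-time learner. Theorem 5 shows that, for $n\ge m$, any such pair would need $\Omega(m^2)$ examples. It also shows that a stronger lower bound would have to use the limit on computation.

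Two gaps remain for decision lists. For arbitrary width, the optimal dimension-free bound lies between $\Omega(r^2)$ and $O(r^5)$. For width two, it lies between $\Omega(r)$ and $O(r\log r)$.

Finally, our procedures search for several examples at once, so they do not yield self-directed learners. It would be interesting to know whether a self-directed learner can identify every $m$-term DNF formula with $O(m^2)$ mistakes.
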